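# On the precision of subflows in variable end-time optimal control: a sharp threshold

Claude

*Autonomous unpublished manuscript*

**Abstract:** Ioffe attached necessary conditions for free terminal time problems to continuations of the optimal trajectory and, with a loss of precision, to subflows of the differential inclusion. We find how regular a subflow can be if this loss is to be avoided. Our subflows are local and made of solutions, and $\Theta(\tau)$ is the Lipschitz constant of their displacement over time $\tau$. We construct a planar Lipschitz inclusion for which every subflow with $\liminf\Theta(\tau)/\tau<\infty$ has the full Hamiltonian along the reference trajectory, and so cannot single out a continuation. This bound is sharp. For every nondecreasing $\omega$ with $\omega(\tau)/\tau\to\infty$, each solution of a pseudo-Lipschitz inclusion of bounded rank in $\mathbb R^n$ lies in a single-valued subflow with $\Theta=O(\omega)$ that loses no precision.

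**Keywords:** optimal control, variable end-time, differential inclusion, subflow, Lipschitz selection.

## 1. Introduction

We give here an example that marks the limit of the subflow method of Ioffe (2005), and a construction that reaches this limit. That paper has two families of necessary conditions. The first uses the coderivative of one continuation of the optimal trajectory. The second uses the coderivatives of a subflow over a shrinking time interval, and is described there as less precise. We ask whether a subflow can be chosen so that the second condition reduces to the first, and how regular such a subflow can be.

By the theorem of Filippov (1967), the displacement of the full flow of a Lipschitz inclusion over time $\tau$ has Lipschitz constant $O(\tau)$. In our example, every subflow that keeps this rate, even along one sequence of $\tau$, has the same Hamiltonian along the trajectory as the full flow. At any rate larger in order, by contrast, a single-valued subflow exists. It gives the desired reduction if the Lipschitz rank is bounded near the optimal time. The velocity sets may be nonconvex, unbounded and only measurable in time. A second example gives a sharp trade-off between the rate and the regularity of the velocities.

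For nonconvex inclusions, the closest earlier results are those of Bressan (1991) and Bressan and Crasta (1994). They show that a compact-valued Lipschitz mapping has a selection generating a *continuous* flow. They also treat uniqueness for the selected equation and extremality of its velocities, which we do not consider.

Our main tool is a Lipschitz version of the selection theorem of Antosiewicz and Cellina (1975). Its proof uses their way of splitting the time interval, the finiteness principle of Fefferman and Shvartsman (2018), and a convex integration scheme modelled on De Lellis and Székelyhidi (2009). The symbols $\partial$, $N$ and $D^*$ denote the limiting constructions of Rockafellar and Wets (1998), and $B$ is the closed unit ball.

## 2. Statement of the problem and the main results

Let $\bar y$ be a solution on $[0,T]$ of
$$\dot x\in F(t,x),\qquad x\in\mathbb R^n,$$
and let $0<\overline T<T$. In the application, $\bar y$ continues an optimal trajectory beyond the optimal time $\overline T$. We assume:

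**(A)** $F$ is closed-valued and $\mathcal L\times\mathcal B$-measurable, and there are $\varepsilon>0$ and a summable $k>0$ (the *rank*) such that for almost every $t$ and all $x,x'\in B(\bar y(t),\varepsilon)$
$$F(t,x)\cap B(\dot{\bar y}(t),\varepsilon k(t))\subset F(t,x')+k(t)|x-x'|B .$$

This inclusion follows from hypothesis $(\mathbf A_2')$ of Ioffe (2005), whose constant on a ball of radius $N$ is $r(t)+\beta N$. It suffices to take $k=2r+1$ and $\varepsilon\le 1/(2\beta)$.

A *subflow around $\bar y$* consists of a relatively open set $\mathcal D\subset[0,T]\times\mathbb R^n$, with sections $\mathcal D_t\ni\bar y(t)$, and nonempty sets $\Phi(t,s,x)\subset\mathcal D_s$ defined for $t\le s$ and $x\in\mathcal D_t$. An arc $u$ is *contained* in $\Phi$ if $u(s)\in\Phi(t,s,u(t))$ for all $t\le s$ in its domain. We require:

(i) the graph of $\Phi(t,\cdot,\cdot)$ is closed in $[t,T]\times\mathcal D_t\times\mathbb R^n$;

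(ii) $\Phi(t,t,x)=\{x\}$, and $\Phi(t,s,x)=\bigcup_{u\in\Phi(t,\sigma,x)}\Phi(\sigma,s,u)$ for $t\le\sigma\le s$;

(iii) $\bar y$ is contained in $\Phi$, and every $z\in\Phi(t,s,x)$ is reached from $(t,x)$ at time $s$ by a solution contained in $\Phi$.

This is a local form of Ioffe's definition with one addition: the connecting solution in (iii) must itself be contained in $\Phi$. Our lower bounds use this addition. They do not use (i).

The *modulus* $\Theta(\tau)$ of $\Phi$ is the least Lipschitz constant, for the Hausdorff distance, common to the mappings
$$\mathcal D_t\ni x\mapsto\Phi(t,s,x)-x,\qquad 0\le s-t\le\tau .$$

Following Ioffe, put $G_t(s,x)=\Phi(t,s,x)$ and
$$Q(q)=\limsup_{t\uparrow\overline T}D^*G_t\big((\overline T,\bar y(t)),\bar y(\overline T)\big)(q)\subset\mathbb R\times\mathbb R^n .$$
Consider the problem with terminal cost $\varphi$ and target $S$. Written in chain rule form, both of his transversality conditions ask for a pair $(\mu,q)\in\lambda\partial\varphi+N(S,\cdot)$ at the optimal end-point. With $p$ the adjoint arc, they then require
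$$q=-p(\overline T),\quad-\mu\in D^*\bar y(\overline T)(q)\qquad\text{(continuation)},$$
$$(-\mu,-p(\overline T))\in Q(q)\qquad\text{(subflow)}.$$
We therefore call $\Phi$ *exact* if
$$Q(q)=D^*\bar y(\overline T)(q)\times\{q\}\quad\text{for all }q .$$
For an exact subflow the two conditions coincide. Our results concern $\Phi$ and $Q$ and do not depend on either necessary condition.

**THEOREM 2.1** *There is an autonomous Lipschitz mapping $F:\mathbb R^2\rightrightarrows\mathbb R^2$ with compact values, $F(0)$ being a circle through $0$, with the following property. Put $H(p)=\max_{v\in F(0)}\langle p,v\rangle$. If $\Phi$ is a subflow around $\bar y\equiv0$ and $\liminf_{\tau\to0}\Theta(\tau)/\tau<\infty$, then for some constant $A$*
$$\Big|\sup_{z\in\Phi(t,s,0)}\langle p,z\rangle-(s-t)H(p)\Big|\le A(s-t)^2|p|\quad\text{for all }t\le s\text{ and all }p. \tag{1}$$
*Moreover, $\alpha\le-H(-q)$ whenever $(\alpha,\beta)\in Q(q)$. In particular, $\Phi$ is neither single-valued nor exact.*

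**THEOREM 2.2** *Assume* (A). *Let $1<c\le2$, and let $\omega:(0,\infty)\to(0,\infty)$ be nondecreasing with $\omega(\tau)/\tau\to\infty$ as $\tau\to0$. Then there is a single-valued subflow around $\bar y$ such that:*

(a) *every solution $u$ contained in it satisfies $|\dot u-\dot{\bar y}|\le c\,k\,|u-\bar y|$ a.e.;*

(b) *$\Phi(t,s,\cdot)$ is a bi-Lipschitz mapping of $\mathcal D_t$ onto $\mathcal D_s$, and*
$$\operatorname{Lip}\big(\Phi(t,s,\cdot)-\mathrm{id}\big)\le e^{L\kappa}-1+\omega(\kappa),\qquad \kappa=\int_t^sk,$$
*where $L$ depends only on $n$ and $c$;*

(c) *if $k$ is essentially bounded near $\overline T$, the subflow is exact.*

The two theorems give the threshold at once.

**COROLLARY 2.1** *For a positive nondecreasing $\omega$ the following are equivalent:*

- *whenever* (A) *holds with bounded $k$, there is an exact subflow around $\bar y$ with $\Theta(\tau)=O(\omega(\tau))$ as $\tau\to0$;*
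- *$\omega(\tau)/\tau\to\infty$ as $\tau\to0$.*

**REMARK 2.1** The bound on $k$ in (c) cannot be relaxed. Let $k>0$ be summable and not essentially bounded near $\overline T$. Take $\dot x=k(t)x$ in $\mathbb R$ and $\bar y\equiv0$. Every subflow has $G_t(s,x)=x\exp\int_t^sk$. Choose $s_j\to\overline T$ at which the primitive of $k$ has derivative $k(s_j)\to\infty$. The gradients of $qG_t$ at the points $(s_j,b/k(s_j))$, $b\in\mathbb R$, show that $Q(q)\supset\mathbb R\times\{q\}$ for $q\ne0$. Thus the subflow condition does not restrict $\mu$, whereas $D^*\bar y(\overline T)(q)=\{0\}$.

The last theorem gives the price of approaching the threshold. Let $\Upsilon(\tau)$ be the supremum of $\int_0^{T-h}|\dot u(t+h)-\dot u(t)|\,dt$ over $0<h\le\tau$ and over the solutions $u$ on $[0,T]$ contained in $\Phi$ with $|u(0)|\le1$.

**THEOREM 2.3** *Let $F(z)=\{w\in\mathbb C:w^2=z|z|\}$ and $\bar y\equiv0$. For every single-valued subflow around $\bar y$ with $\Theta(T)<\infty$ there is $c_0>0$ such that*
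$$(\Theta(\tau)+\tau)\,\Upsilon(\tau)\ge c_0\tau,\qquad0<\tau\le T/2 .$$
*Conversely, for each $\alpha\in(0,1)$ and sufficiently small $T$ there is such a subflow with $\Theta=O(\tau^\alpha)$ and $\Upsilon=O(\tau^{1-\alpha})$.*

## 3. An auxiliary selection problem

Let $I=[0,\ell]$. In this section $F$ is closed-valued, measurable in $t$, and for almost every $t$
$$0\in F(t,0),\qquad F(t,\xi)\cap B\subset F(t,\xi')+|\xi-\xi'|B\quad(\xi,\xi'\in B). \tag{2}$$
Let $X$ be the compact convex set of 1-Lipschitz arcs $I\to\frac18B$, with the uniform norm $\|\cdot\|$.

**PROPOSITION 3.1** *Let $c$ and $\omega$ be as in Theorem 2.2. There is a mapping $\Lambda:X\to L^\infty(I,\mathbb R^n)$ such that for every $x\in X$*
$$\Lambda x(t)\in F(t,x(t)),\qquad|\Lambda x(t)|\le c|x(t)|\quad\text{a.e.},$$
*and for all $x,y\in X$ and all intervals $\Delta\subset I$*
$$\Big|\int_\Delta(\Lambda x-\Lambda y)\,dt\Big|\le L\int_\Delta|x-y|\,dt+\omega(|\Delta|)\|x-y\|. \tag{3}$$
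*Here $L$ depends only on $n$ and $c$.*

*Proof.* We start from a Lipschitz selection of the convexified velocity sets and push it to $F$ by fast oscillations in time.

**Step 1: Compact sets of times.** For $|\xi|\le\frac18$ and $|v|\le\frac14$ put $\delta_t(\xi,v)=d(v,F(t,\xi))$. By (2), $F(t,\xi)$ has a point of norm at most $|\xi|$. So its points nearest to $v$ lie in $B$, and $\delta_t$ is 1-Lipschitz in each variable.

By Lusin's theorem, almost all of $I$ is a disjoint union of compact sets $E_1,E_2,\dots$ on which (2) holds and $t\mapsto\delta_t$ is continuous in the uniform norm. We choose these sets to avoid the dyadic multiples of $\ell$. It suffices to define $\Lambda x$ on one such set $E$ and to prove (3) with integration over $\Delta\cap E$. One then uses $2^{-i}\omega$ on $E_i$ and adds the estimates.

Give $E$ the metric $d_E(t,t')=|t-t'|+\max|\delta_t-\delta_{t'}|$, which induces its usual topology. Give $\Omega=E\times\frac18B$ and $P=E\times X$ the sum metrics, and write $z=(t,\xi)$ for points of $\Omega$. Then
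$$F(z)\cap\tfrac14B\subset F(z')+d(z,z')B. \tag{4}$$
The mapping $\hat z(t,x)=(t,x(t))$ from $P$ to $\Omega$ is 2-Lipschitz, and dyadic step functions are Lipschitz on $E$. Put
$$F^\circ(z)=\{v\in F(z):|v|<c|\xi|\}\ \ (\xi\ne0),\qquad F^\circ(t,0)=\{0\},\qquad K(z)=\operatorname{conv}F^\circ(z).$$
By (4), $F^\circ$ has nonempty values and is lower semicontinuous.

**Step 2: Lipschitz selections of $K$.** We use Theorem 1.1 of Fefferman and Shvartsman (2018). Let a mapping on a metric space have nonempty compact convex values in $\mathbb R^n$. Suppose its restriction to every set of at most $N=2^n$ points has a $\lambda$-Lipschitz selection. Then the mapping has a $\gamma_n\lambda$-Lipschitz selection, with $\gamma_n$ depending only on $n$.

We claim that, for some $\gamma=\gamma(n,c)$, $K$ has a $\gamma$-Lipschitz selection $f_*$ on $\Omega$, and each $v_0\in K(z_0)$ is the value at $z_0$ of a $\gamma$-Lipschitz selection defined near $z_0$.

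Put $\vartheta=(c-1)/(4N)$. Given at most $N$ points $z_a=(t_a,\xi_a)$, add a root vertex. Give the edge $ab$ the weight $d(z_a,z_b)$, and the edge from $a$ to the root the weight $\vartheta|\xi_a|$. Take a minimal spanning tree. No edge on the tree path between two vertices is heavier than the direct edge between them.

To each neighbor $a$ of the root assign $v_a\in F(z_a)$ with $|v_a|\le|\xi_a|$. Continue along the tree by (4), so that $|v_a-v_b|\le d(z_a,z_b)$ on the remaining edges. The path to the root gives
$$|v_a|\le(1+2N\vartheta)|\xi_a|=\tfrac{1+c}2|\xi_a|,$$
so (4) applies at each stage. The path from $a$ to $b$ gives $|v_a-v_b|\le N\vartheta^{-1}d(z_a,z_b)$. The quoted theorem, applied to $\operatorname{conv}(F(z)\cap\frac{1+c}2|\xi|B)\subset K(z)$, yields $f_*$.

Next let $\xi_0\neq0$ and $v_0\in F^\circ(z_0)$. Repeat the argument with root $z_0$, root value $v_0$, and distances as weights. On a small ball around $z_0$ this yields a Lipschitz selection of $\operatorname{conv}(F(z)\cap B(v_0,Nd(z,z_0)))\subset K(z)$. Taking convex combinations proves the claim.

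For each $j$, cover $\{z:\dim K(z)=j\}$ by countably many open balls, each carrying $j+1$ pointwise affinely independent Lipschitz selections. List all these selections as $f_i$. Let $\phi_i\ge0$ be Lipschitz and positive exactly on the ball of $f_i$. For sufficiently small $c_i>0$, the mapping
$$g_0=f_*+\sum_ic_i\phi_i(f_i-f_*)$$
is $(\gamma+1)$-Lipschitz, and $g_0(z)$ lies in the relative interior $\operatorname{ri}K(z)$ for every $z$.

**Step 3: Strata.** Let $U(z)$ be the linear space parallel to $K(z)$. By Step 2, $\dim U$ is lower semicontinuous, and $U$ is continuous on each set where its dimension is constant. Hence there are closed sets
$$\{\dim U=0\}=Z_0\subset Z_1\subset\dots\subset Z_M=\Omega$$
and orthogonal projections $\pi_m$, with $M$ depending only on $n$, such that for $z\in Z_m\setminus Z_{m-1}$
$$\operatorname{rank}\pi_m=\dim U(z),\qquad|v|<2|\pi_mv|\quad(0\ne v\in U(z)). \tag{5}$$
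Indeed, cover the Grassmannian of $j$-planes by finitely many closed sets $\mathcal G_{j1},\mathcal G_{j2},\dots$, on each of which one projection satisfies (5). Then list the closed sets $\{\dim U<j\}\cup\{U\in\mathcal G_{j1}\cup\dots\cup\mathcal G_{jl}\}$ lexicographically. Put
$$L_0=\gamma+1,\qquad L_m=2L_{m-1}+3\gamma,\qquad L=L_M+1 .$$

**Step 4: One oscillation.** Let $\mathcal A$ be the class of finite sums $g(z,x)=\sum a_i(x)b_i(z)$, with scalar $a_i$ Lipschitz on $X$ and scalar or vector $b_i$ Lipschitz on $\Omega$. Write $\hat g(t,x)=g(t,x(t),x)$.

Call $g\in\mathcal A$ *admissible* if $g(t,\xi,x)\in\operatorname{ri}K(t,\xi)$ in a neighborhood of the compact *diagonal* $\{\xi=x(t)\}\subset\Omega\times X$. Thus $g_0$ is admissible. Let $\operatorname{lip}g(t,x)$ be the upper limit of
$$|g(t',\xi,x')-g(t',\xi',x')|\,/\,|\xi-\xi'|$$
as $(t',x')\to(t,x)$ and $\xi,\xi'\to x(t)$. We shall keep track of the bounds
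$$\operatorname{lip}g\le L_m,\qquad\operatorname{lip}\pi_mg\le L_{m-1}. \tag{6}$$

**LEMMA 3.1** *Let $g$ be admissible and $1\le m\le M$. Let $C\subset P$ be compact, with $\hat z(C)\subset Z_m\setminus Z_{m-1}$, and let* (6) *hold on an open set $O\supset C$. Let $\eta>0$, and let $\mathcal H\subset L^2(E,\mathbb R^n)$ be compact. Then there is an admissible $g+w$ such that:*

(a) *$w(t,\cdot,x)=0$ for $(t,x)$ outside a compact set $\Sigma\subset O$, and $g+w$ satisfies* (6) *on $O$;*

(b) *there is $\beta>0$ such that for $\|x-y\|\le\beta$ and every interval $\Delta\subset I$*
$$\Big|\int_{\Delta\cap E}\big(w(t,x(t),y)-w(t,x(t),x)\big)dt\Big|\le\eta\,\omega(|\Delta|)\|x-y\|;$$

(c) *for each $x$, the inequality*
$$8n|\hat w(t,x)|\ge d\big(\hat g(t,x),F^\circ(t,x(t))\big)-\eta$$
*holds for all $t$ with $(t,x)\in C$, except for a set of measure at most $\eta$;*

(d) *$|\langle\hat w(\cdot,x),h\rangle_{L^2}|\le\eta$ for all $x\in X$ and $h\in\mathcal H$.*

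*Proof of the lemma.* We may assume $C\ne\emptyset$. Write $\pi=\pi_m$.

*Local splitting.* Fix $(t_0,x_0)\in C$, and put $z_0=\hat z(t_0,x_0)$ and $v_0=\hat g(t_0,x_0)$. Write $v_0=\sum_{i=0}^n\lambda_iu_i$ as a convex combination of points of $F^\circ(z_0)$, with $\lambda_0$ the largest weight. Let $2e$ be the longest of the vectors $\lambda_i(u_i-u_0)$. Then $v_0\pm2e\in K(z_0)$, so
$$v_0\pm e\in\operatorname{ri}K(z_0),\qquad 2n|e|\ge|v_0-u_0|\ge d(v_0,F^\circ(z_0)).$$

Let $j=\dim K(z_0)$. By Step 2, choose local $\gamma$-Lipschitz selections $f_0,\dots,f_j$ of $K$ whose values at $z_0$ span a $j$-simplex with $v_0+e$ in its relative interior. For $z$ near $z_0$, the inequality in (5) persists for vectors parallel to the affine hull of the $f_i(z)$. So for each $u$ in the range of $\pi$, this hull has exactly one point $f^+(z,u)$ with $\pi f^+(z,u)=u$. It is affine in $u$, with coefficients Lipschitz near $z_0$. Extend the coefficients to Lipschitz functions on $\Omega$.

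Near $(z_0,\pi(v_0+e))$, the point $f^+(z,u)$ is a convex combination of the $f_i(z)$ and so lies in $K(z)$. The same combination $v'$ of the $f_i(z')$ is within $\gamma d(z,z')$ of it, and $|f^+(z',u')-v'|\le2|u'-\pi v'|$. Therefore
$$|f^+(z,u)-f^+(z',u')|\le2|u-u'|+3\gamma d(z,z').$$
Define $f^-$ in the same way from $v_0-e$, and put
$$g^\pm(z,x)=f^\pm(z,\pi g(z,x)\pm\pi e).$$
These functions belong to $\mathcal A$. The point $(t_0,x_0)$ has an open neighborhood in $O$, called a *cell*, at every point $(t,x)$ of which
$$g^\pm\in K\ \text{ and }\ \pi g^\pm=\pi g\pm\pi e\ \text{ near }(t,x(t),x),\qquad\operatorname{lip}g^\pm(t,x)\le L_m, \tag{7}$$
$$4n|\pi e|\ge d\big(\hat g(t,x),F^\circ(t,x(t))\big)-\eta. \tag{8}$$
For (8) we used (5) and the lower semicontinuity of $F^\circ$.

*Patching.* Every sufficiently small set meeting $C$ lies in a cell. Take a Lipschitz partition of unity $p_1,\dots,p_J$ on $X$ with small supports, and put $s_j=p_1+\dots+p_j$, $s_0=0$. Divide $I$ into $q$ equal intervals $\Delta_i$, where $q$ is a large power of 2 with $J\ell/q\le\eta$. Consider the functions
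$$\mathbf 1_{\Delta_i}(t)\cdot q\cdot\operatorname{length}\Big(\big[\tfrac{i-1}q,\tfrac iq\big]\cap[s_{j-1}(x),s_j(x)]\Big).$$
They form a partition of unity on $P$ and belong to $\mathcal A$. For each $x$, on all but at most $J$ of the intervals one of them equals 1.

Keep those whose closed support meets $C$ and call them $\theta_l$. Each of these supports lies in a cell, with data $g_l^\pm$ and $e_l$. Put
$$G^\pm=g+\sum_l\theta_l(g_l^\pm-g),\qquad D=\tfrac12(G^++G^-)-g,\qquad V=\tfrac12(G^+-G^-).$$
By (7) and compactness, there is $\rho>0$ such that $g,G^\pm\in K$ and $\pi D=0$ whenever $|\xi-x(t)|\le\rho$. At such points $D\in U(z)$, so (5) gives
$$D(z,x)=0\quad\text{if }z=(t,\xi)\in Z_m\setminus Z_{m-1}\text{ and }|\xi-x(t)|\le\rho. \tag{9}$$

*Cut-off.* Let $d_C$ be the distance to $C$ in $P$. Take $0<2\beta<\sigma\le\rho/2$ with $\Sigma=\{d_C\le\sigma\}\subset O$. Let $\psi$ equal $1$ on $[0,\beta]$, equal $0$ on $[\sigma/2,\infty)$, and be affine in $\log s$ for $\beta\le s\le\sigma/2$.

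Split $E$ by dyadic intervals into pieces of $d_E$-diameter at most $\beta$. Choose a point in each piece, and let $[t]$ be the chosen point in the piece of $t$. Put $\chi(t,x)=\psi(d_C([t],x))$. Then $\chi\in\mathcal A$, $\chi=1$ on $C$, and $\chi=0$ outside $\Sigma$.

Below, $A$ denotes constants independent of $\sigma$ and $\beta$. By (9), $|\hat D|\le Ad_C$, and hence $|\chi\hat D|\le A\sigma$. We claim that for $\|x-y\|\le\beta$ and $z=(t,x(t))$,
$$|\chi(t,y)D(z,y)-\chi(t,x)D(z,x)|\le A\Big(\sigma+\frac1{\log(\sigma/2\beta)}\Big)\|x-y\|. \tag{10}$$

First suppose $\chi(t,y)\ne0$. Then some $(t_0,x_0)\in C$ is within $2\sigma$ of both $(t,x)$ and $(t,y)$. For $z_0=\hat z(t_0,x_0)$, (9) gives $D(z_0,x)=D(z_0,y)=0$. Writing $D=\sum a_ib_i$, we get
$$|D(z,y)-D(z,x)|=\Big|\sum_i(a_i(y)-a_i(x))(b_i(z)-b_i(z_0))\Big|\le A\sigma\|x-y\| .$$
Next, in all cases, put $s=\max\{\beta,\,d_C([t],x)-\beta\}$. Then
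$$|\chi(t,y)-\chi(t,x)|\le\frac{\|x-y\|}{s\log(\sigma/2\beta)},\qquad|D(z,x)|\le Ad_C(t,x)\le3As .$$
These estimates prove (10).

*Conclusion.* Let $r$ be a Rademacher function on $I$, and put
$$w=\tfrac12\chi(D+rV).$$
Near the diagonal, $g+w$ is a convex combination of $g$ and the $g_l^\pm$. The weights do not depend on $\xi$, and the weight of $g$ is at least $\frac12$. Also, $\pi w$ does not depend on $\xi$ there. With (7), this gives admissibility and (a).

At a point of $C$ where $\theta_l=1$, we have $\pi\hat w=\pm\frac12\pi e_l$. So (8) gives (c).

Since $\inf_{0<\tau\le\ell}\omega(\tau)/\tau>0$, we can fix $\sigma$, and then $\beta$, so small that $\frac12\chi D$ contributes at most half of the bounds in (b) and (d).

Now write $\frac12\chi V=\sum a_ib_i$. The functions $\mathbf 1_{\Delta\cap E}\,b_i(\cdot,x(\cdot))$ form a compact subset of $L^2$, and Rademacher functions tend weakly to zero. So the contribution of $\frac12r\chi V$ to (b) is at most
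$$A'\min\{|\Delta|,\epsilon\}\,\|x-y\|,$$
where $A'$ is fixed and $\epsilon\to0$ as the order of $r$ grows. Finally,
$$\sup_{\tau>0}\frac{\min\{\tau,\epsilon\}}{\omega(\tau)}\le\sup_{0<\tau\le\epsilon}\frac\tau{\omega(\tau)}\longrightarrow0 .$$
This proves (b) for $r$ of high order. The functions $\langle\chi\hat V(\cdot,x),h\rangle$ form a compact subset of $L^1$, which gives (d) in the same way. ∎

**Step 5: Iteration.** Let $m_1,m_2,\dots$ run periodically through $1,\dots,M$. We obtain $g_\nu$ and $\Sigma_\nu$ by applying the lemma to $g_{\nu-1}$ with $m=m_\nu$, $\eta=2^{-\nu}$, and
$$C_\nu=\hat z^{-1}\{z\in Z_m:d(z,Z_{m-1})\ge1/\nu\},\qquad\mathcal H=\{\hat g_j(\cdot,x):j<\nu,\ x\in X\},$$
$$O_\nu=P\setminus\Big(\hat z^{-1}(Z_{m-1})\cup\bigcup_{j<\nu,\ m_j>m}\Sigma_j\Big).$$
We have $C_\nu\subset O_\nu$, because $\Sigma_j$ misses $\hat z^{-1}(Z_{m_j-1})$.

The hypothesis (6) follows from this assertion: for every $m$, the function $g_\nu$ satisfies (6) outside the sets $\Sigma_j$ with $j\le\nu$ and $m_j>m$. It is true for $g_0$. In the induction step only points of $\Sigma_\nu$ and indices $m\ge m_\nu$ need checking. For $m=m_\nu$ use (a). For $m>m_\nu$ use $\operatorname{lip}g_\nu\le L_{m_\nu}\le L_{m-1}$.

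Taking $m=M$ shows that $\operatorname{lip}g_\nu\le L_M$ everywhere. By compactness, if $\|x-y\|$ is below a bound depending on $\nu$, then
$$|g_\nu(t,y(t),y)-g_\nu(t,x(t),y)|\le L|x(t)-y(t)| .$$
Since $g_0$ does not depend on the arc, adding the estimates (b) proves (3) on $\Delta\cap E$ for $x\mapsto\hat g_\nu(\cdot,x)$ and such pairs $x,y$. Subdividing the segment from $x$ to $y$ extends it to all pairs.

Fix $x$ and put $v_\nu=\hat g_\nu(\cdot,x)$. By (d), $|\langle v_j,v_\nu-v_j\rangle_{L^2}|\le2^{-j}$ for $j<\nu$. Hence
$$\big|\,\|v_\nu-v_j\|_2^2-\|v_\nu\|_2^2+\|v_j\|_2^2\,\big|\le2^{1-j}.$$
It follows that the bounded sequence $\|v_\nu\|_2$ converges, and then that $(v_\nu)$ is Cauchy in $L^2$. Let $\Lambda x$ be its limit. The estimate (3) passes to the limit.

Fix $m\ge1$. By (c), along the indices with $m_\nu=m$, the distance $d(v_{\nu-1}(t),F^\circ(t,x(t)))$ tends to zero in measure on $\{t:\hat z(t,x)\in Z_m\setminus Z_{m-1}\}$. On $Z_0$, the sets $K$ and $F^\circ$ are the same singleton. Thus $\Lambda x(t)\in\operatorname{cl}F^\circ(t,x(t))$ almost everywhere, and the proposition follows. ∎

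## 4. Proofs of the main theorems

### Proof of Theorem 2.1

**Step 1: The example.** We repeat, on all scales, the classical monodromy obstruction to continuous selections. Identify $\mathbb R^2$ with $\mathbb C$. For $m=2,4,8,\dots$ and $z=re^{i\phi}$ with $|mr-1|\le\frac14$, put
$$F(z)=\{e^{i\alpha}-1:\ d(m\alpha-\phi,2\pi\mathbb Z)\le4\pi|mr-1|\}.$$
These annuli are disjoint. Elsewhere let $F(z)$ be the whole circle $\{e^{i\alpha}-1\}$. The two definitions agree on the boundaries of the annuli.

On an annulus, $F(z)$ consists of $m$ arcs of half-length $4\pi|r-1/m|$, centered at the angles $(\phi+2\pi l)/m$. Hence $F$ is Lipschitz with constant $4\pi+\frac43$. All velocities have norm at most 2. On the circle $|z|=1/m$, the set $F(z)$ is the vertex set of a regular $m$-gon, and one turn of $z$ permutes the vertices cyclically.

**Step 2: A linear modulus produces a generator.** The passage from a set-valued flow to its generator goes back to Roxin (1965). We give the argument needed here.

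By (ii), $1+\Theta(\tau+\tau')\le(1+\Theta(\tau))(1+\Theta(\tau'))$. Subdividing into steps of length $\tau_j\to0$, with $\Theta(\tau_j)/\tau_j$ bounded, shows that $\Theta(\tau)\le A\tau$ on $[0,T]$ for some $A$.

Choose $\rho>0$ with $\rho B\subset\mathcal D_t$ for all $t$, and put
$$h(t,s,x,p)=\sup\{\langle p,z-x\rangle:z\in\Phi(t,s,x)\}.$$
This function is sublinear in $p$, bounded in absolute value by $2(s-t)|p|$, and $A(s-t)|p|$-Lipschitz in $x$. For $|x|\le\rho$ and $t\le\sigma\le s$, (ii) gives
$$|h(t,s,x,p)-h(t,\sigma,x,p)-h(\sigma,s,x,p)|\le2A(\sigma-t)(s-\sigma)|p| .$$
So the sum of $h$ over any partition of $[t,s]$ differs from $h(t,s,x,p)$ by at most $A(s-t)^2|p|$. Applying this to refinements shows that these sums converge as the mesh tends to zero. The limit is an additive Lipschitz function of the interval. Differentiate it for a countable dense set of pairs $(x,p)$ and use equicontinuity.

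We obtain, for almost every $\sigma$, nonempty compact convex sets $\Gamma(\sigma,x)$, measurable in $\sigma$ and $A$-Lipschitz in $x\in\rho B$. Their support functions $h_\Gamma$ satisfy
$$h_\Gamma(\sigma,x,p)=\lim_{\tau\downarrow0}\frac{h(\sigma,\sigma+\tau,x,p)}\tau,\qquad\Big|h(t,s,x,p)-\int_t^sh_\Gamma(\sigma,x,p)\,d\sigma\Big|\le A(s-t)^2|p|. \tag{11}$$
In particular, a solution $u$ contained in $\Phi$ has $\dot u(\sigma)\in\Gamma(\sigma,u(\sigma))$ for almost every $\sigma$ with $|u(\sigma)|\le\rho$.

**Step 3: The generator is spanned by velocities of $F$.** Fix $|x|<\rho$, $p$ and $\lambda>0$, and put
$$e_\lambda(\sigma)=\max_{v\in F(x)}\big(\langle p,v\rangle-\lambda\,d(v,\Gamma(\sigma,x))\big).$$
Let $u$ be a solution contained in $\Phi$ with $u(t)=x$. For small $s-t$ and almost every $\sigma\in[t,s]$, the velocity $\dot u(\sigma)$ is within $O(s-t)$ of both $F(x)$ and $\Gamma(\sigma,x)$, uniformly in $u$. So (iii) gives
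$$h(t,s,x,p)\le\int_t^se_\lambda(\sigma)\,d\sigma+O((s-t)^2).$$
Hence $h_\Gamma(\sigma,x,p)\le e_\lambda(\sigma)$ almost everywhere. Let $\lambda\to\infty$ through the integers, and use a countable dense set of pairs $(x,p)$ together with compactness. For almost every $\sigma$ we obtain
$$\Gamma(\sigma,x)=\operatorname{conv}\big(\Gamma(\sigma,x)\cap F(x)\big)\quad\text{for all }|x|<\rho. \tag{12}$$

**Step 4: Rigidity.** Fix such a $\sigma$, and let $m>1/\rho$ be one of the integers of Step 1. The function
$$\mathbb R\ni\phi\mapsto d\big(e^{i\phi/m}-1,\ \Gamma(\sigma,e^{i\phi}/m)\big)$$
is continuous. By (12), it vanishes somewhere. Again by (12), each nonzero value is at least the positive distance from a vertex of the $m$-gon to the convex hull of the other vertices. So the function vanishes identically.

Thus $\Gamma(\sigma,z)=\operatorname{conv}F(z)$ for $|z|=1/m$. Letting $m\to\infty$ gives $\Gamma(\sigma,0)=\operatorname{conv}F(0)$, and (11) yields (1).

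Finally, let $(\alpha,\beta,-q)$ be a regular normal to the graph of $G_t$ at $(s,x,z)$, with $s<T$. The points $(s+\tau,x,z')$ with $z'\in\Phi(s,s+\tau,z)$ lie in this graph, within $3\tau$ of $(s,x,z)$. Hence
$$\alpha\tau+h(s,s+\tau,z,-q)\le o(\tau).$$
By (1) and the Lipschitz property of $h$, this gives $\alpha\le-H(-q)+A|z||q|$. Passing to the limits that define $Q$ gives $\alpha\le-H(-q)$.

If $H(-q)>0$, then $(0,q)\notin Q(q)$, so $\Phi$ is not exact. By (1) it is not single-valued. ∎

### Proof of Theorem 2.2

**Step 1: Normalization.** Replacing $\omega$ by $\min\{\omega,\sqrt\tau\}$, we may assume $\omega(0+)=0$. The time change $\kappa(t)=\int_0^tk$ and its inverse are absolutely continuous. Substituting $u(t)=\bar y(t)+\varepsilon x(\kappa(t))$ replaces $F$ by
$$\big(F(t,\bar y(t)+\varepsilon\xi)-\dot{\bar y}(t)\big)\big/\big(\varepsilon k(t)\big).$$
In the new time this mapping satisfies (2), with $\ell=\kappa(T)$. So it suffices to prove (a) and (b) under (2), with $k\equiv1$ and $\bar y\equiv0$.

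**Step 2: The subflow.** Choose $\vartheta>0$ with $\vartheta e^{2L\ell}\max\{1,\omega(\ell)\}\le\frac14$, and apply Proposition 3.1 to $\vartheta\omega$. For $|a|<\frac18e^{-c\ell}$, the operator
$$x\mapsto a+\int_0^{\,\cdot}\Lambda x$$
maps $\{x\in X:|x(t)|\le|a|e^{ct}\}$ into itself. By (3) it is a contraction, with constant $\frac34$, for the norm $\max_te^{-2Lt}|x(t)|$. Its fixed point $x_a$ solves the inclusion and satisfies $|\dot x_a|\le c|x_a|$. In particular $x_0\equiv0$.

Let $h=x_a-x_{a'}$ and $\tau=|s-t|$. By (3) and Gronwall's inequality, in either direction of time,
$$|h(s)-h(t)|\le(e^{L\tau}-1)|h(t)|+\vartheta e^{L\tau}\omega(\tau)\|h\| .$$
This implies $\|h\|\le2e^{L\ell}|h(t)|$ for every $t$, and therefore
$$|h(s)-h(t)|\le\big(e^{L\tau}-1+\omega(\tau)\big)|h(t)| .$$
So the mappings $a\mapsto x_a(t)$ are uniformly bi-Lipschitz. By invariance of domain, the union $\mathcal D$ of the graphs of the $x_a$ is relatively open. The formula $\Phi(t,s,x_a(t))=x_a(s)$ defines a subflow satisfying (a) and (b).

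**Step 3: Exactness.** In the original variables write
$$G_t(s,x)=\bar y(s)+x-\bar y(t)+R_t(s,x).$$
The remainder $R_t$ is $\Theta(s-t)$-Lipschitz in $x$. By (a) and the bound on $k$, it is Lipschitz in $s$ near $\overline T$, with constant $O(|x-\bar y(t)|)$. Hence its local Lipschitz modulus $\eta_t$ at $(\overline T,\bar y(t))$ tends to zero as $t\uparrow\overline T$.

At this point, the coderivative of $G_t-R_t$ in the direction $q$ is the closed set $D^*\bar y(\overline T)(q)\times\{q\}$. For continuous $G$ and locally Lipschitz $R$ we have the sum rule $D^*(G+R)(q)\subset D^*G(q)+D^*R(q)$ (Rockafellar and Wets, 1998, Theorem 10.41). Apply it with $R_t$ and with $-R_t$. It shows that each of the sets $D^*G_t(q)$ and $D^*\bar y(\overline T)(q)\times\{q\}$ lies within $\eta_t|q|$ of the other. Letting $t\uparrow\overline T$ proves (c). ∎

### Proof of Theorem 2.3

**Step 1: The lower bound.** We have $F(re^{i\phi})=\{\pm re^{i\phi/2}\}$, so $F$ is 1-Lipschitz. Choose $0<\rho\le1$ with $\rho B\subset\mathcal D_t$ for all $t$, and put $u_a(t)=\Phi(0,t,a)$. Since $|\dot u_a|=|u_a|$, we have $|u_a(t)|\ge|a|e^{-T}$. By homotopy invariance of the degree, the image of $\rho B$ under $a\mapsto u_a(t)$ covers the open disc of radius $r_0=\rho e^{-T}$.

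For $t\le T-\tau$ put
$$V_t(z)=\frac{\Phi(t,t+\tau,z)-z}\tau,\qquad f_t(z)=d(V_t(z),F(z)).$$
The function $f_t$ is Lipschitz with constant $\lambda=1+\Theta(\tau)/\tau$.

Let $0<r<r_0$. The inner product $\langle V_t(re^{i\phi}),e^{i\phi/2}\rangle$ takes opposite values at $\phi=0$ and $\phi=2\pi$. At one of its zeros $f_t\ge r$. So $f_t\ge r/2$ on an arc of length $r/\lambda$ of the circle $|z|=r$. Integrating in $r$ and using the area formula gives
$$\frac{r_0^3}{6\lambda}\le\int_{r_0B}f_t(z)\,dz\le(1+\Theta(T))^2\int_{\rho B}f_t(u_a(t))\,da .$$
On the other hand,
$$\int_0^{T-\tau}f_t(u_a(t))\,dt\le\int_0^{T-\tau}\Big|\frac{u_a(t+\tau)-u_a(t)}\tau-\dot u_a(t)\Big|\,dt\le\Upsilon(\tau).$$
Fubini's theorem now gives $\lambda\Upsilon(\tau)\ge c_0$, as required.

**Step 2: Sharpness.** Put $N(j)=\lfloor(1-\alpha)j\rfloor$. For $t\in[0,1]$, form $W(t)\in[0,1]$ from the binary digits of $t$ in the positions $j$ with $N(j)>N(j-1)$. On a dyadic interval of length $2^{-j}$, $W$ is uniformly distributed over a dyadic interval of length $2^{-N(j)}$. For $\theta\in[0,1]$ put
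$$\sigma_\theta=\operatorname{sign}(W-\theta),\qquad Y(t,\theta)=\int_0^t\sigma_\theta .$$
Since $2^{N(j)-j}\le2^{-\alpha j}$, the increment $Y(s,\theta)-Y(t,\theta)$ is $O(|s-t|^\alpha)$-Lipschitz in $\theta$.

The function $\sigma_\theta$ is a.e. constant on all but at most $2^{j-N(j)}$ dyadic intervals of length $2^{-j}$. So its piecewise average on these intervals is within $O(2^{-(1-\alpha)j})$ of it in $L^1$. This average has variation $O(\sum_{i\le j}2^{i-N(i)})=O(2^{\alpha j})$. Taking $2^{-j}$ comparable to $\tau$ shows that the $L^1$ modulus of continuity of $\sigma_\theta$ is $O(\tau^{1-\alpha})$, uniformly in $\theta$.

For $a=re^{2\pi i\theta}$ define
$$u_a(t)=r\,\zeta(\theta,Y(t,\theta))^2,\qquad\zeta(\theta,Y)=\cos\pi\theta\,\cosh\tfrac Y2+\sinh\tfrac Y2+i\sin\pi\theta .$$
Both $\theta=0$ and $\theta=1$ give $u_a(t)=re^t$, so the definition is consistent. Also $u_a(0)=a$. From $\partial_Y\zeta=|\zeta|/2$ we get $\dot u_a=\sigma_\theta\,r\zeta|\zeta|\in F(u_a)$.

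The mapping $a\mapsto u_a(s)-u_a(t)$ is positively homogeneous. By the estimate for $Y$, it is Lipschitz with constant $O(|s-t|^\alpha)$. So for small $T$, each $a\mapsto u_a(t)$ differs from the identity by a $\frac12$-Lipschitz mapping. The formula $\Phi(t,s,u_a(t))=u_a(s)$ then defines a subflow with $\Theta=O(\tau^\alpha)$. The estimate for $\sigma_\theta$ gives $\Upsilon=O(\tau^{1-\alpha})$. ∎
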